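\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\epsilon}{\varepsilon}

\title{A short proof of the master theorem for estimating Pauli observables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{Pauli shadow tomography} one receives copies of an $n$-qubit state $\rho$ and must approximate $\tr(P\rho)$, up to $\epsilon$, for each $P$ in a set $A$ of Pauli strings. The master theorem of Chen, Gong and Ye concerns protocols that measure $c$ copies at a time with POVMs from a prescribed family. It bounds their sample complexity from both sides in terms of a minimax value $\delta$ of chi-squared divergences. We give a short, self-contained proof.
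\begin{itemize}
\item The lower bound $\Omega(c/\delta)$ comes from one algebraic identity for $1/(1+L)$, where $L$ is the likelihood ratio. It needs no truncation and no concentration inequality.
\item The upper bounds come from one lemma about an empirical mean, applied at most twice. We obtain $2^{O(c)}\log(2|A|)/\delta$ copies, without the additive term $O(\log|A|/\epsilon^4)$ of the original statement.
\end{itemize}
\end{abstract}

\section{Introduction}

The number of copies needed to learn about a quantum state can change exponentially with the measurements that are available. The following task is a standard place to study this dependence. Write $\cP_n=\{I,X,Y,Z\}^{\otimes n}$.

\begin{problem}[Pauli shadow tomography]\label{prob}
A set $A\subseteq\cP_n$ and an accuracy $\epsilon$ are specified in advance. From copies of an arbitrary $n$-qubit state $\rho$, produce numbers $(e_P)_{P\in A}$ such that, with probability at least $2/3$, $|e_P-\tr(P\rho)|\le\epsilon$ for all $P\in A$.
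\end{problem}

\noindent Chen, Gong and Ye~\cite{CGY} proved a ``master theorem'' that reduces the sample complexity of this task to the value of a two-player game, and used it to derive tradeoffs between samples, precision and quantum memory. Each half of their proof raises a question.

\medskip
\noindent\textbf{(1) Adaptivity.} The hypothesis of the lower bound is a second-moment bound for a single round. To pass to many adaptive rounds, \cite[Appendix~A]{CGY} truncates the log-likelihood ratio, compensates it to obtain a submartingale, applies Freedman's inequality and controls four exceptional events.
\begin{center}
\emph{Can the second moments simply be added up?}
\end{center}
They can, if one follows $1/(1+L)$ in place of $\log L$; see Section~\ref{sec:lower}.

\medskip
\noindent\textbf{(2) Estimation.} The upper bound analyzes a ratio of two random sums by nested tail bounds and extracts roots to learn absolute values. A separate theorem then recovers the signs, at an additional cost of $O(\log|A|/\epsilon^4)$ copies.
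\begin{center}
\emph{Is one estimator enough, and is the additional cost needed?}
\end{center}
An ordinary average is enough, and the additional term can be dropped; see Section~\ref{sec:upper}.

\section{Our results}

Let $\cM$ be a family of $cn$-qubit POVMs, each with finitely many outcomes. A \emph{$(c,\cM)$ protocol} with $T$ rounds measures $T$ fresh batches $\rho^{\otimes c}$ and so uses $cT$ copies. Each POVM is taken from $\cM$ and may depend on earlier outcomes and on classical coins. The family is \emph{Pauli-closed} if $\{F_s\}_s\in\cM$ implies $\{QF_sQ\}_s\in\cM$ for all $Q\in\cP_{cn}$. It \emph{contains all single-copy measurements} if it includes every POVM that acts on the first copy alone.

Put $\rho_m=I/2^n$ and $\rho_P=(I+3\epsilon P)/2^n$. So that these are states, we take $0<\epsilon\le1/3$ and $\varnothing\ne A\subseteq\cP_n\setminus\{I\}$.\footnote{Deleting $I$ from $A$ changes nothing. Its expectation is known, and its formal contribution $((1+3\epsilon)^c-1)^2$ to~\eqref{eq:delta} is at least that of any other string, by~\eqref{eq:expand} below.} For $M=\{F_s\}_s$, with zero elements discarded, define
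\begin{equation}\label{eq:delta}
\chi^2_M(P)=\sum_s\tr(F_s\rho_m^{\otimes c})\left(\frac{\tr(F_s\rho_P^{\otimes c})}{\tr(F_s\rho_m^{\otimes c})}-1\right)^{2},
\qquad
\delta=\delta_{c,\cM}(A)=\inf_{\pi}\sup_{M\in\cM}\E_{P\sim\pi}\,\chi_M^2(P),
\end{equation}
where $\pi$ ranges over probability distributions on $A$. In~\cite{CGY} the family $\cM$ is compact and both extrema are attained. We do not need this assumption.

\begin{theorem}[Master theorem, cf.\ {\cite[Theorem~1]{CGY}}]\label{thm:master}
The following hold for Problem~\ref{prob}.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=0pt]
\item Every $(c,\cM)$ protocol that solves it uses at least $c/(18\delta)$ copies.
\item If $\cM$ is Pauli-closed and $c=1$, some $(c,\cM)$ protocol solves it with $O(\log(2|A|)/\delta)$ copies.
\item If $\cM$ is Pauli-closed and contains all single-copy measurements, then for any $c$ some $(c,\cM)$ protocol solves it with $O(c\,16^c\log(2|A|)/\delta)$ copies.
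\end{enumerate}
\end{theorem}

\noindent The implied constants are absolute. Parts (i) and (ii) are as in~\cite{CGY}, while the bound given there in part (iii) is $2^{O(c)}\log|A|/\delta+O(\log|A|/\epsilon^4)$. Without the second term, (i) and (iii) agree up to $O(\log(2|A|))$ for constant $c$ at every precision.

Our protocol tosses coins, as does \cite[Algorithm~2]{CGY}. It is argued in \cite[Section~6.2]{CGY} that the coins can be fixed in advance, but the good coin sequence found there depends on $\rho$. Appendix~\ref{app:coins}, which the proof does not use, settles this point: (i) and (iii) also hold for protocols without coins, whereas (ii) is false for them.

\section{Overview of techniques}

\paragraph{Lower bound by a bounded potential.}
Run the protocol on $\rho_m$, so that its choices of POVM do not depend on $P$, and let $L$ be the likelihood ratio of $\rho_P$ against $\rho_m$. A round multiplies $L$ by a factor $r$ of mean $1$ and variance $\chi_M^2(P)$. We want a function of $L$ whose second-order change is at most $(r-1)^2$ for all $L,r\ge0$. The logarithm fails when $r$ is near $0$. The square fails because it brings in a weight $L^2$, which depends on $P$. The function $1/(1+L)$, the posterior probability of $\rho_m$ under equal priors, has neither defect.

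\paragraph{Upper bound by one estimator.}
The divergence $\chi^2_M(P)$ is the square of a seminorm. After a random Pauli conjugation, the same seminorm measures how fast an empirical mean learns a Pauli expectation. The triangle inequality therefore shows that, for each $P$, some power $\tr(P\rho)^k$ can be learned quickly. If $k=1$ for every $P$, we are done. Otherwise we apply the same estimator a second time, to those $P$ whose expectation is large. This second pass needs about $\epsilon^{-4}\log(2|A|)$ rounds. But an exponent $k\ge2$ can occur only when $\delta\le2^{O(c)}\epsilon^4$, so the first pass was already that long.

\section{Related work}

\paragraph{Adaptive lower bounds.}
We use the same hard states as~\cite{CGY}. Their use for this problem goes back to~\cite{HKP21,CCHL22}. The martingale method of~\cite{CGY} comes from~\cite{NISQ} and is also used in the recent work~\cite{CGZ}.

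Two other general methods are known. The first is the chain rule for relative entropy, used for quantum problems in~\cite{BCL,LN}. It does not directly give part~(i). In one direction the history is distributed according to $\rho_P$, so the POVMs depend on $P$. In the other, the one-round entropy is not bounded by $\chi^2_M(P)$ and can be infinite at $\epsilon=1/3$. The second is Jayram's approximate chain rule for Hellinger distance~\cite{Jayram}; see \cite[Lemma~D.2]{FHQR}. This does imply part~(i), up to the constant, but its proof there passes through a hypercube of hybrid processes and a further theorem of Jayram. We use neither method. The quantity $\E[(L-1)^2/(L+1)]$ below is the classical triangular discrimination, and its comparison with total variation is standard~\cite{Topsoe}. Our contribution is to bound it along an adaptive protocol by the identity~\eqref{eq:identity}. We do not know of an earlier source for this argument.

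\paragraph{Protocols.}
The upper bound keeps four ideas of~\cite{CGY}: dualizing the game, conjugating by a random Pauli string, selecting a subset of the $c$ copies for each $P$, and measuring with the Pauli orbit of a state that resembles $\rho$. The last idea was found independently by King, Gosset, Kothari and Babbush~\cite{KGKB}, and we specify that state by a threshold as they do. Treating magnitudes before signs is due to~\cite{HKP21}. Our estimator is a classical shadow in the sense of~\cite{HKP20}. For Pauli-invariant ensembles of bases, its two moments were computed by Bu, Koh, Garcia and Jaffe \cite[Theorem~1 and Proposition~3]{BKGJ}. What we add is that this one estimator replaces both the ratio estimator and the sign-recovery theorem of~\cite{CGY}, and that the second pass never needs to be longer than the first. Methods for evaluating $\delta$ when $c=1$ are developed in~\cite{Xu}.

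\section{Preliminaries}

\paragraph{Pauli strings.}
If $Q$ is a uniformly random Pauli string in dimension $D$, then every matrix $X$ satisfies
\begin{equation}\label{eq:twirl}
\E_Q[QXQ]=\tr(X)\,I/D.
\end{equation}
Indeed, the Pauli strings span all matrices, and each one other than $I$ anticommutes with exactly half of the $Q$. For $P\in\cP_n$ and $S\subseteq[c]=\{1,\dots,c\}$, let $P^S\in\cP_{cn}$ be $P$ on the copies in $S$ and $I$ on the others. Thus $\tr(P^S\rho^{\otimes c})=\tr(P\rho)^{|S|}$.

\paragraph{The seminorm of a measurement.}
For a POVM $M=\{F_s\}_s$ in dimension $D$, a finitely supported distribution $\tau$ on such POVMs, and a Hermitian matrix $X$, set
\[
\|X\|_M^2=\sum_s\frac{\tr F_s}{D}\left(\frac{\tr(F_sX)}{\tr F_s}\right)^2,
\qquad
\|X\|_\tau^2=\E_{M\sim\tau}\|X\|_M^2 .
\]
So $\|X\|_\tau$ is the $L^2$ norm of a random variable that is linear in $X$ and bounded by the operator norm of $X$. It therefore obeys the triangle inequality and is at most $1$ on Pauli strings. Expanding $(I+3\epsilon P)^{\otimes c}$ in~\eqref{eq:delta} gives
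\begin{equation}\label{eq:expand}
\chi_M^2(P)=\Bigl\|\sum_{\varnothing\ne S\subseteq[c]}(3\epsilon)^{|S|}P^S\Bigr\|_M^2 .
\end{equation}

\section{Pauli shadow tomography with \texorpdfstring{$(c,\cM)$}{(c,M)} protocols}

We now prove Theorem~\ref{thm:master}, beginning with part (i).

\subsection{Lower bound}\label{sec:lower}

Take a successful protocol with $T$ rounds and run it on $\rho_m$. All expectations $\E$ refer to this run. Let $M_t$ be the POVM used in round $t$ and $F_t$ the element observed. Fix $P\in A$ and put
\[
r_t=\frac{\tr(F_t\rho_P^{\otimes c})}{\tr(F_t\rho_m^{\otimes c})},\qquad L_t=r_1\cdots r_t,\qquad L_0=1 .
\]
Given the coins and the earlier outcomes, $r_t$ has mean $1$ and variance $\chi^2_{M_t}(P)$. For all $L,r\ge0$,
\begin{equation}\label{eq:identity}
\frac1{1+Lr}=\frac1{1+L}-\frac{L}{(1+L)^2}\,(r-1)+\frac{L^2}{(1+L)^2(1+Lr)}\,(r-1)^2 .
\end{equation}
Apply this with $L=L_{t-1}$ and $r=r_t$. The middle term has mean zero, and the last is at most $(r_t-1)^2$. Summing over $t$,
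\begin{equation}\label{eq:drift}
\E\,\frac1{1+L_T}\le\frac12+\sum_{t=1}^T\E\,\chi^2_{M_t}(P).
\end{equation}

The event $G=\{e_P>\epsilon\}$ has probability $\E[\mathbf 1_G]\le1/3$ on input $\rho_m$ and probability $\E[L_T\mathbf 1_G]\ge2/3$ on input $\rho_P$. Since $\E L_T=1$, this gives $\E|L_T-1|\ge2/3$. By Cauchy--Schwarz and~\eqref{eq:drift},
\[
\frac49\le\E[L_T+1]\cdot\E\,\frac{(L_T-1)^2}{L_T+1}
=2\,\E\Bigl[L_T-3+\frac4{1+L_T}\Bigr]
\le8\sum_{t=1}^T\E\,\chi^2_{M_t}(P).
\]
The law of $M_t$ does not depend on $P$. Averaging over $P\sim\pi$ therefore gives $1/18\le T\sup_{M\in\cM}\E_{P\sim\pi}\chi_M^2(P)$ for every $\pi$. Hence $T\delta\ge1/18$, which is part (i). \qed

\subsection{Upper bound}\label{sec:upper}

Let $\tau$ be a finitely supported distribution on POVMs. A \emph{$\tau$-snapshot} of a state $R$ is obtained by drawing $\{F_s\}_s\sim\tau$ and an independent uniform Pauli string $Q$, measuring $R$ with $\{QF_sQ\}_s$, and recording the matrix $\omega=QF_sQ/\tr F_s$ for the outcome $s$.

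\begin{lemma}\label{lem:mean}
Let $\bar\omega$ be the average of $T$ independent $\tau$-snapshots of $R$. For every Pauli string $W$ with $\lambda=\|W\|_\tau^2>0$ and every $0<\eta\le1$,
\[
\Pr\bigl[\,|\tr(W\bar\omega)/\lambda-\tr(WR)|>\eta\,\bigr]\le2e^{-T\lambda\eta^2/4}.
\]
\end{lemma}

\begin{proof}
Write $QWQ=\xi_QW$ with $\xi_Q=\pm1$, and $w_s=\tr(F_sW)/\tr F_s$. One snapshot gives $Y=\tr(W\omega)=\xi_Qw_s\in[-1,1]$. Given the POVM and $Q$, the outcome $s$ has probability $\tr(F_s\,QRQ)$. By~\eqref{eq:twirl},
\[
\E_Q[QRQ]=I/D,\qquad \E_Q[\xi_Q\,QRQ]=\E_Q[Q(RW)Q]\,W=\tr(WR)\,W/D .
\]
Consequently
\[
\E Y^2=\E_\tau\sum_sw_s^2\,\frac{\tr F_s}D=\lambda,
\qquad
\E Y=\tr(WR)\,\E_\tau\sum_sw_s\,\frac{\tr(F_sW)}D=\lambda\tr(WR).
\]
As $e^x\le1+x+x^2$ on $[-1,1]$, we have $\E e^{\theta Y}\le e^{\theta\E Y+\theta^2\lambda}$ for $\theta=\pm\eta/2$. Markov's inequality then bounds each of the two tails by $e^{T\lambda\eta^2/4-T\lambda\eta^2/2}$.
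\end{proof}

We prove parts (ii) and (iii) together. They are vacuous if $\delta=0$, so assume $\delta>0$.

\paragraph{Choosing the measurement.}
There is a finitely supported distribution $\tau$ on $\cM$ with $\E_{M\sim\tau}\chi^2_M(P)\ge\delta/2$ for all $P\in A$. Otherwise a hyperplane in $\R^A$ would separate the convex hull of the vectors $(\chi^2_M(P))_{P\in A}$ from the orthant $[\delta/2,\infty)^A$. Its normal, directed towards the orthant, is nonnegative and can be scaled to a distribution $\pi$. Then $\E_{P\sim\pi}\chi_M^2(P)\le\delta/2$ for all $M\in\cM$, contrary to~\eqref{eq:delta}.

By~\eqref{eq:expand} and the triangle inequality, $\sqrt{\delta/2}\le\sum_{S\ne\varnothing}3^{|S|}\epsilon^{|S|}\|P^S\|_\tau$. Since $\sum_S3^{|S|}=4^c$, each $P\in A$ has a set $S_P$, of size $k_P\ge1$, such that
\begin{equation}\label{eq:gamma}
\gamma:=4^{-c}\sqrt{\delta/2}\ \le\ \epsilon^{k_P}\|P^{S_P}\|_\tau\ \le\ \epsilon^{k_P}.
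\end{equation}
Set $T=\lceil64\gamma^{-2}\ln(12|A|)\rceil$. With this $T$, the failure probability in Lemma~\ref{lem:mean} is at most $1/(6|A|)$ whenever $\eta\sqrt\lambda\ge\gamma/4$.

\paragraph{First pass.}
Take $T$ $\tau$-snapshots of $\rho^{\otimes c}$, which is allowed because $\cM$ is Pauli-closed. Apply Lemma~\ref{lem:mean} with $W=P^{S_P}$ and $\eta=\epsilon^{k_P}/4$. By~\eqref{eq:gamma} and a union bound, with probability at least $5/6$ the resulting estimates $y_P$ satisfy
\begin{equation}\label{eq:first}
|y_P-\tr(P\rho)^{k_P}|\le\epsilon^{k_P}/4\qquad\text{for all }P\in A.
\end{equation}
If every $k_P$ equals $1$, output the $y_P$ and stop. This is always the case when $c=1$.

\paragraph{Second pass.}
Otherwise some $k_P$ is at least $2$, and~\eqref{eq:gamma} gives $\gamma\le\epsilon^2$. Let $B=\{P\in A:|y_P|\ge\frac34\epsilon^{k_P}\}$, and condition on any outcome of the first pass for which~\eqref{eq:first} holds. For $P\notin B$ we have $|\tr(P\rho)|\le\epsilon$, and we output $0$. For $P\in B$ we have $|\tr(P\rho)|^{k_P}\ge\epsilon^{k_P}/2$, and so $|\tr(P\rho)|\ge\epsilon/2$.

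Using $B$ alone, choose any state $\sigma$ with $|\tr(P\sigma)|\ge\epsilon/2$ for all $P\in B$. One exists, since $\rho$ qualifies. (If~\eqref{eq:first} fails and there is none, the protocol gives up.) By~\eqref{eq:twirl}, $N=\{Q\sigma Q/2^n\}_{Q\in\cP_n}$ is a single-copy POVM, so it and its Pauli conjugates are available in $\cM$. Because $\tr(PQ\sigma Q)=\pm\tr(P\sigma)$,
\[
\epsilon\,\|P\|_N=\epsilon\,|\tr(P\sigma)|\ge\epsilon^2/2\ge\gamma/4\qquad\text{for all }P\in B.
\]
Take $T$ snapshots of $\rho$ with the distribution concentrated on $N$, and apply Lemma~\ref{lem:mean} with $W=P$ and $\eta=\epsilon$. With probability at least $5/6$, the resulting estimates are within $\epsilon$ of $\tr(P\rho)$ for all $P\in B$. We output them.

The protocol succeeds with probability at least $2/3$. It uses at most $2T$ rounds, that is, at most $2cT=O(c\,16^c\log(2|A|)/\delta)$ copies. This proves parts (ii) and (iii). \qed

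\appendix

\section{Protocols without coins}\label{app:coins}

Call a protocol \emph{deterministic} if each of its POVMs is a function of the earlier outcomes. Part (i) of Theorem~\ref{thm:master} covers such protocols as a special case. Part (iii) holds for them too. Our protocol draws its coins from a finitely supported distribution $(p_z)_z$, and one extra round with the single-copy POVM $\{p_zI\}_z$ supplies all of them. In part (ii), however, coins are necessary.

\begin{proposition}
Let $\epsilon=1/3$ and $A=\{Z_1,Z_2\}$, where $Z_i$ is $Z$ on qubit $i$. For all large $n$ there is a finite Pauli-closed family $\cM$ with $\delta_{1,\cM}(A)\ge1/25$ such that every deterministic $(1,\cM)$ protocol for Problem~\ref{prob} uses more than $n/4$ copies.
\end{proposition}

\begin{proof}
Label the computational basis by $x\in\{\pm1\}^n$, so that $Z_i|x\rangle=x_i|x\rangle$, and multiply labels coordinatewise. Choose independent random signs $h(x)$ with mean $(x_1+x_2)/4$. Let $H=\sum_xh(x)|x\rangle\langle x|$, and let $\cM$ consist of the Pauli conjugates of $M=\{(I\pm H)/2\}$. Each member of $\cM$ corresponds to a shift $u\in\{\pm1\}^n$, and on input $|x\rangle$ it returns $h(xu)$ with certainty.

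For $i=1,2$, the variable $2^{-n}\tr(HZ_i)$ has mean $1/4$ and variance at most $2^{-n}$. By Cauchy--Schwarz, $\chi^2_M(Z_i)=\|Z_i\|_M^2\ge(2^{-n}\tr(HZ_i))^2$. Hence $\delta_{1,\cM}(A)\ge1/25$ with probability $1-o(1)$.

Let $T=\lfloor n/4\rfloor$. We claim that, with probability $1-o(1)$, for all shifts $u_1,\dots,u_T$ and each $b=\pm1$ there is an $x$ with $x_1=b$ and $h(xu_1)=\dots=h(xu_T)=1$. Fix the shifts and $b$, and put $U=\{u_1,\dots,u_T\}$. A translate $xU$ meets $x'U$ for at most $T^2$ values of $x'$. We can therefore greedily choose at least $2^{n-1}/T^2$ points with $x_1=b$ and pairwise disjoint translates. These points qualify independently, each with probability at least $4^{-T}\ge2^{-n/2}$. By a union bound, the claim fails with probability at most $2^{nT+1}\exp(-2^{n/2-1}/T^2)=o(1)$.

Fix an $h$ with both properties. Given a deterministic protocol, padded to $T$ rounds if it is shorter, let $u_1,\dots,u_T$ be the shifts it uses when every outcome is $+1$. By the claim, two basis states, one with $x_1=1$ and one with $x_1=-1$, both produce this transcript with certainty. The protocol cannot estimate $Z_1$ to within $1/3$, with probability $2/3$, on both of them.
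\end{proof}

\end{document}
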